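# Partial Least Squares, Conjugate Gradient and the Order of Reading the Data

Claude

*Autonomous unpublished manuscript*

## 1 Synopsis and Outline

A regression problem with an $n\times m$ data matrix $A$ can be solved by reading $A$ once and storing $A^TA$. It can also be solved by storing a few vectors and reading $A$ many times, as the conjugate gradient algorithm *Orthomin* does. Faber [1] shows that Partial Least Squares (PLS) with $a$ factors returns the $a$-th *Orthomin* iterate (see also [2,3]). For condition number $K$ and error reduction $f$, he puts the cost at about $0.5K\log(2/f)$ iterations of $4nm$ operations each. He defers the case in which the data do not fit in memory.

The purpose of this paper is to find exactly how far this cost can be lowered, for one natural family of data. The matrix has independent Gaussian or similar entries, the response is a fixed vector of signs, and $m/n\to\gamma\in(0,1)$. We admit every method that uses $o(m^2)$ bits of memory and reads entries in an order that does not depend on their values. The order is otherwise arbitrary, and computation is free. We call $nm$ reads a *pass*, and we hold the number $k$ of passes fixed as the matrix grows.

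The answer is given by the Irwin–Hall distribution function

$$F_a(k)=\Pr(U_1+\cdots+U_a\le k),$$

where the $U_i$ are independent and uniform on $[0,1]$. Under the assumptions above we prove the following.

1. The best attainable squared cosine with the $a$-th PLS loading weight is $F_a(k)$. One pass recovers the fraction $1/a!$, and the $a$-factor PLS solution requires $a$ full passes.
2. The best attainable squared relative error for the least squares solution is
$$\phi(k)=1-(1-\gamma)\sum_{t\ge1}\gamma^{t-1}F_t(k).\tag{1.1}$$
This decays at a strictly faster rate than the error of *Orthomin*. For large $K$, the optimal number of passes is asymptotic to $0.25K\log(1/f)$. So *Orthomin* can be beaten by a factor approaching two, and no more.
3. The optimum is approached by an explicit iteration that reads the rows cyclically and uses $O(m\log m)$ bits. If the rows are instead sampled independently and uniformly, every admitted method has a strictly slower rate than *Orthomin*.

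The closest lower bounds count products with $A$ and $A^T$ [4,5]. Dereziński, Epperly and Meyer [5] prove that conjugate gradient is optimal in that model to within a factor of about four. Such bounds do not cover a method that changes its vector in the middle of a pass. Memory bounds for regression on streams appear in [6,7]. The time–space bounds for exact linear solving [8,9] allow any order of reading, but demand only a constant number of passes once a vector fits in memory.

The behavior of conjugate gradient and momentum methods on random data is well understood [10,11]. It is also known that serial schedules can speed up message passing [12,13,14], and Rossetti, Nazer and Reeves [14] analyze round-robin updates rigorously. Our iteration belongs to this family. What is new here is the exact optimum over all data-independent schedules and all ways of using the memory.

Section 2 fixes the model. Sections 3 and 4 expand the PLS vectors over paths and count the paths that a schedule can follow. Section 5 gives the algorithm, and Section 6 the matching lower bound. The main results are collected in Section 7. The appendices treat implementation and the Fisher discriminant.

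## 2 The Data and the Cost of Reading It

We make three assumptions throughout.

1. We have $n\to\infty$ and $m/n\to\gamma\in(0,1)$. The real number $k>0$ and the integer $a$ are fixed.
2. The entries are $A_{ij}=\xi_{ij}/\sqrt n$. The $\xi_{ij}$ are independent copies of a symmetric variable $\xi$ of variance one, with $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all $s$. Standard Gaussians and random signs both qualify.
3. The response $b\in\{-1,1\}^n$ is deterministic and known.

By the Bai–Yin theorem [15], the extreme singular values of $A$ tend in probability to $1\pm\sqrt\gamma$. The condition number therefore tends to

$$K=(1+\sqrt\gamma)/(1-\sqrt\gamma).$$

"With high probability" means with probability tending to one. We write $z\simeq z'$ when $\|z-z'\|=o_P(\sqrt m)$. Multiplication by $A$ or $A^T$ preserves this relation.

Put $C=A^TA$ and $x=C^{-1}A^Tb$. Let $V_a$ be the span of $A^Tb,\dots,C^{a-1}A^Tb$, and let $x_a$ minimize $\|Az-b\|$ over $z\in V_a$, with $x_0=0$. Let $w_a$ be the unit vector along $A^Tb-Cx_{a-1}$, so that $w_1,\dots,w_a$ is an orthonormal basis of $V_a$. By Corollary 1 and Theorem 5 of [1], the $w_a$ are the PLS loading weights, numbered here from one, and $x_a$ is the PLS solution.

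A *target* is a random vector $y\in\mathbb R^m$ for which there are constants $c_t$ such that

$$\langle y/\|y\|,w_t\rangle\to c_t\ \text{ in probability for each } t,\qquad \sum_{t\ge1}c_t^2=1.$$

Clearly $w_a$ is a target. Lemma 3 will show that $x_a$ and $x$ are targets too.

A *schedule* $\sigma$ of $k$ passes is a list of at most $knm$ positions $(i,j)$, with repetitions allowed. It is a *row schedule* if it is a concatenation of complete rows.

A *method* consists of a schedule and a state of $S=o(m^2)$ bits. At each step the new state is an arbitrary measurable function of the step number, the old state and the entry read. The output is an arbitrary function of the final state. The schedule and these functions may depend on a random seed independent of $A$. Our estimates are uniform over deterministic methods with the given $k$ and $S$, so in the proofs we fix the seed.

This model contains finite precision versions of *Orthomin*, SOR, and the Kaczmarz and stochastic gradient methods with cyclic or uniform sampling. It excludes rules that choose the next entry from values already seen.

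## 3 PLS as a Sum over Paths

Expansions of this kind are standard for random matrices and message passing [16,17]. We prove what we need.

A *path of order $t$* is a sequence $\pi=(i_1,j_1,\dots,i_t,j_t)$ of distinct rows $i_l$ and distinct columns $j_l$. We regard positions of $A$ as edges joining rows to columns, and set

$$A^\pi=(-1)^{t-1}b_{i_1}A_{i_1j_1}A_{i_2j_1}A_{i_2j_2}\cdots A_{i_tj_{t-1}}A_{i_tj_t}.$$

The positions $(i_1,j_1),\dots,(i_t,j_t)$ are called *marked*. They determine the path, and all but a fraction $O(1/n)$ of the $t$-tuples of positions arise in this way.

For a deterministic set $H$ of paths of order $t$, define $v(H)\in\mathbb R^m$ by

$$v(H)_j=\sum_{\pi\in H,\ j_t=j}A^\pi .$$

We write $v_t$ when $H$ contains all paths of order $t$. Thus $v_1=A^Tb$.

**Lemma 1.** *If $H$ and $H'$ have fixed orders $t$ and $t'$, then*

$$\frac{\langle v(H),v(H')\rangle}{m}=\gamma^{t-1}\frac{|H\cap H'|}{(nm)^t}+o_P(1).$$

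*Proof.* Different paths with the same last column have different edge sets, so their monomials are orthogonal. Since $\mathbb E(A^\pi)^2=n^{1-2t}$, the mean is as stated.

The variance of the inner product is a sum of terms $\operatorname{Cov}(A^{\pi_1}A^{\pi_2},A^{\pi_3}A^{\pi_4})$, in which each pair has a common last column. Let $2d$ be the total number of factors. A term vanishes unless the two pairs share an edge and every edge occurs an even number of times. In that case the union of the paths is connected and has at most $d$ edges, hence at most $d+1$ vertices. There are $O(n^{d+1})$ such terms, each of size $O(n^{-d})$. The variance is therefore $O(n)$. ∎

A *word* $\omega=I_1\cdots I_t$ is a sequence of deterministic sets of rows. Let $H_\omega$ consist of the paths with $i_l\in I_l$ for all $l$. Put $v(\omega)=v(H_\omega)$, and define $u(\omega)\in\mathbb R^n$ by

$$u(\omega)_i=-\sum_{\pi\in H_\omega,\ i\notin\pi}A_{ij_t}A^\pi .$$

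For the empty word set $v=0$ and $u=b$. Let $R_I$ be the coordinate projector onto the rows in $I$.

**Lemma 2.** *For every word $\omega$ of fixed length and every set $I$ of rows,*

$$Av(\omega I)\simeq-u(\omega I)+\gamma R_Iu(\omega),\tag{3.1}$$

$$A^TR_Iu(\omega)\simeq v(\omega I)-\frac{|I|}{n}\,v(\omega).\tag{3.2}$$

*Proof.* Equation (3.2) is exact for the empty word. In all other cases, fix a coordinate of the left side. The multiplication adds one edge to each walk in the sum, giving walks with $d$ edges, say. There are three possibilities.

The edge may lead to a new vertex. These walks give exactly the first term on the right.

The edge may close a cycle. There are $O(n^{d-1})$ such walks. Each contributes a product of $d$ distinct entries, and each edge set occurs a bounded number of times. Their sum has mean square $O(1/n)$.

Finally, the edge may retrace the previous edge $e$. Write $A_e^2=1/n+(A_e^2-1/n)$. The second part gives $O(n^{d-1})$ terms of mean square $O(n^{-d})$. By symmetry and independence, each is orthogonal to all but boundedly many of the others, so their sum has mean square $O(1/n)$. In the first part, sum over the vertex at which the walk turns back. It has $m-O(1)$ possible values in (3.1) and $|I|-O(1)$ in (3.2). This gives the second term on the right, up to a change of $o(1)$ in the coefficients of orthogonal monomials.

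The errors have mean square $o(1)$ in each coordinate, uniformly, and the lemma follows. ∎

Take every set to be the set of all rows, and put $v_0=0$. The two formulas then give

$$Cv_t\simeq-v_{t+1}+(1+\gamma)v_t-\gamma v_{t-1}.\tag{3.3}$$

**Lemma 3.** *We have $\sqrt{m\gamma^{a-1}}\,w_a\simeq v_a$ and*

$$x_a\simeq\sum_{t=1}^ad_tv_t,\qquad d_t=\frac{1-\gamma^{a+1-t}}{1-\gamma^{a+1}}.$$

*Moreover $\|x\|^2/m\to1/(1-\gamma)$ in probability, and $x$ is a target with $c_t=\sqrt{(1-\gamma)\gamma^{t-1}}$.*

*Proof.* The claim about $w_1$ follows from Lemma 1. Suppose it holds for $w_1,\dots,w_a$. Then some $z\in V_a$ satisfies $z\simeq\sum_{t=1}^a d_tv_t$. We have $d_0=1$, $d_{a+1}=0$ and $(1+\gamma)d_t=d_{t-1}+\gamma d_{t+1}$. Hence (3.3) gives

$$A^Tb-Cz\simeq d_av_{a+1}.$$

By Lemma 1 the projection of this vector on $V_a$ is $\simeq0$. The projection of $A^Tb-Cx_a$ is zero, and the eigenvalues of $C$ are bounded below with high probability. Thus $x_a\simeq z$. Since $d_a>0$, normalizing the residual proves the claim for $w_{a+1}$.

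Equation (3.3) also gives $C\sum_{t\le T}v_t\simeq A^Tb+\gamma v_T-v_{T+1}$. Thus, with high probability,

$$\Big\|x-\sum_{t\le T}v_t\Big\|\le 2(1-\sqrt\gamma)^{-2}\gamma^{T/2}\sqrt m .$$

Apply Lemma 1 and let $T$ increase. ∎

## 4 Schedules and Subsequences

Draw $t$ positions of $A$ independently and uniformly. Let $p_t(\sigma)$ be the probability that they occur in $\sigma$ as a subsequence, in the order drawn.

**Lemma 4.** *Every schedule of $k$ passes has $p_t(\sigma)\le F_t(k)$. If $\lfloor kn\rfloor$ rows are read in cyclic order, then $p_t(\sigma)\to F_t(k)$. If they are drawn independently and uniformly, then $p_t(\sigma)\to\Pr(\mathrm{Poisson}(k)\ge t)$ in probability.*

*Proof.* Match a tuple to $\sigma$ greedily. After each match, rank the positions by their next appearance in $\sigma$. Matching a position of rank $\ell$ uses at least $\ell$ reads. A tuple that can be matched is determined by its ranks $\ell_1,\dots,\ell_t\in\{1,\dots,nm\}$, and these sum to at most $knm$. Therefore

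$$p_t(\sigma)\le\Pr\Big(\sum_{l=1}^t\lceil nmU_l\rceil\le knm\Big)\le F_t(k).$$

In the cyclic schedule, matching rank $\ell$ uses exactly $\ell$ reads. The first inequality becomes an equality when $knm$ is replaced by $m\lfloor kn\rfloor$, and the limit follows.

For independent rows, matching a tuple in distinct rows takes a sum of $t$ independent geometric waiting times of mean $n$. This gives the limit of $\mathbb Ep_t(\sigma)$. Changing one draw changes $p_t$ by at most $2t/n$, so its variance is $O(1/n)$ by the Efron–Stein inequality. ∎

We next group the entries by when they are read, as is customary for branching programs [18]. Fix an integer $L$. Cut $\sigma$ into $r\le(k+1)L$ consecutive *stages* of at most $m\lceil n/L\rceil$ reads each. A row schedule is cut between rows. The *trace* of a position is the set of stages that read it.

A sequence of traces $(\tau_1,\dots,\tau_t)$ is called

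- *ordered* if there are $s_1<\cdots<s_t$ with $s_l\in\tau_l$;
- *blocked* if the traces are pairwise disjoint and the sequence is not ordered.

We apply the same names to a path, using the traces of its marked positions.

For $t$ independent uniform positions, let $q_t$ be the probability of being ordered, and $q_t'$ the probability of not being blocked. For large $n$, two of the traces meet with probability at most

$$\binom t2r\Big(\frac{\lceil n/L\rceil}{n}\Big)^2\le\frac{t^2(k+1)}{L}.$$

When the traces are disjoint, being ordered is the same as being a subsequence of $\sigma$. Hence

$$q_t\ge p_t(\sigma)-\frac{t^2(k+1)}L,\qquad q'_t\le p_t(\sigma)+\frac{t^2(k+1)}L.\tag{4.1}$$

## 5 The *Sweep* Algorithm

For a row schedule we can compute the sum over all ordered paths. Partition the rows into *classes* of equal trace. There are at most $2^r$ classes. A subscript $I$ on $A$, $b$ or $\rho$ denotes multiplication by $R_I$.

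**Algorithm 1:** *Sweep*, with a parameter $\zeta$.

Initialize $\hat x=0$, $\rho=0$, and $g_I=0$ for every class $I$. In each stage, for every class $I$ that the stage reads, set

1. $\rho_I\leftarrow b_I-A_I\hat x+\gamma\zeta\rho_I$,
2. $g_I\leftarrow\zeta\big(A_I^T\rho_I+(|I|/n)\,\hat x\big)$.

At the end of the stage set $\hat x\leftarrow\sum_Ig_I$.

One reading of a row serves for both steps. For least squares we take $\zeta=1$.

**Theorem 1.** *Let $\sigma$ be a row schedule of $k$ passes, let $y$ be a target, and let $\delta>0$. Some method with schedule $\sigma$ and $O(m\log m)$ bits has, with high probability,*

$$\big\|\hat y-y/\|y\|\big\|^2\le1-\sum_tc_t^2p_t(\sigma)+\delta .$$

*For $y=x$, the same bound holds for $\|\hat x-x\|^2/\|x\|^2$, where $\hat x$ comes from Sweep with $\zeta=1$ and $L$ large enough.*

*Proof.* Let $\Omega_s$ be the set of words of classes $I_1\cdots I_t$ that can be read in stages $s_1<\cdots<s_t\le s$. It includes the empty word. We claim that after stage $s$,

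$$\rho_I\simeq\sum_{\omega:\ \omega I\in\Omega_s}\zeta^{|\omega|}R_Iu(\omega),\qquad g_I\simeq\sum_{\omega:\ \omega I\in\Omega_s}\zeta^{|\omega|+1}v(\omega I),$$

and consequently $\hat x\simeq\sum_{\omega\in\Omega_s}\zeta^{|\omega|}v(\omega)$.

The claim holds for $s=0$. If stage $s$ does not read $I$, neither side changes. If it does, then $\omega I\in\Omega_s$ exactly when $\omega\in\Omega_{s-1}$. Since the classes are disjoint, (3.1) shows that at the start of the stage

$$A_I\hat x\simeq-\sum_{\emptyset\ne\omega\in\Omega_{s-1}}\zeta^{|\omega|}R_Iu(\omega)+\gamma\zeta\rho_I .$$

Step 1 therefore produces the claimed $\rho_I$. For this new value, (3.2) gives

$$A_I^T\rho_I\simeq\sum_{\omega\in\Omega_{s-1}}\zeta^{|\omega|}v(\omega I)-\frac{|I|}n\,\hat x ,$$

so step 2 produces the claimed $g_I$.

Let $O_t$ be the set of ordered paths of order $t$. The final vector is $\hat x\simeq\sum_{t=1}^r\zeta^tv(O_t)$. Running $r$ distinct nonzero values of $\zeta$ side by side and interpolating separates the terms. We can thus output

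$$\hat y=\sum_{t=1}^r\frac{c_t\,v(O_t)}{\sqrt{m\gamma^{t-1}}}+o_P(1).$$

Approximate $y/\|y\|$ by long finite sums $\sum c_tw_t$. Lemmas 1 and 3 show that $\|\hat y\|^2$ and $\langle\hat y,y/\|y\|\rangle$ both equal $\sum c_t^2q_t+o_P(1)$. By (4.1), for any $T$ the squared error is at most

$$1-\sum_tc_t^2p_t(\sigma)+\sum_{t>T}c_t^2+\frac{T^2(k+1)}L+o_P(1).$$

Choose $T$ large, and then $L$.

For $y=x$, all the factors $c_t/\sqrt{m\gamma^{t-1}}$ equal $\sqrt{(1-\gamma)/m}=(1+o_P(1))/\|x\|$. The single run with $\zeta=1$ therefore suffices. The bits are counted in Appendix A. ∎

## 6 The Limit for All Methods

We now show that no other use of the memory does better. The cosine is taken to be zero if the output is zero.

**Theorem 2.** *Let $y$ be a target. Every method with $o(m^2)$ bits and a data-independent schedule $\sigma$ of $k$ passes, whether or not it reads whole rows, has*

$$\cos^2\angle(\hat y,y)\le\sum_tc_t^2p_t(\sigma)+o_P(1).$$

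We need two lemmas, which show that the output is nearly orthogonal to the sum over blocked paths. The induction follows the pattern of lower bounds for pointer chasing [19], with a subspace in place of a guess at the pointer.

Fix an integer $h\ge1$. For a random vector $z$ and a random element $Y$, put

$$\nu(z\mid Y)=\sup_P\big(\mathbb E\|Pz\|^2\big)^{1/2}.$$

Here $P$ ranges over orthogonal projectors of rank at most $h$ that are measurable functions of $Y$. Replacing $Y$ by a function of $Y$ cannot increase $\nu$. If a matrix $B$ is a function of $Y$ and $\|B\|\le8$, then

$$\nu(Bz\mid Y)\le8\,\nu(z\mid Y),\tag{6.1}$$

because $PBz=PBP'z$, where $P'$ projects onto the row space of $PB$.

A *piece* of $A$ is a matrix $D$ that agrees with $A$ on a fixed set of positions and is zero elsewhere. For unit vectors $p,p'$, assumption 2 gives $\Pr(p^TDp'>4)\le e^{-8n}$. A union bound over $1/4$-nets, of sizes at most $9^n$ and $9^m$, gives

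$$\Pr(\|D\|>8)\le e^{-3n}.\tag{6.2}$$

Let $\tilde D=D$ when $\|D\|\le8$, and $\tilde D=0$ otherwise.

**Lemma 5.** *Let $D$ be a piece of $A$. Let $Y=(Z,\Pi)$, where $Z$ is independent of $D$ and $\Pi$ takes at most $2^{h^2}$ values. Suppose $W$ and $D$ are conditionally independent given $Y$. If $z$ is a function of $(Y,W)$ and $\|z\|^2\le cn$, then*

$$\nu(\tilde D^Tz\mid Y,W)\le8\,\nu(z\mid Y)+\sqrt{6ch}.$$

*Proof.* Let $P_0$ project onto $h$ leading eigenvectors of $\mathbb E[zz^T\mid Y]$, and put $z'=(I-P_0)z$. That matrix has trace at most $cn$, so

$$\big\|\mathbb E[z'z'^T\mid Y]\big\|\le cn/h.\tag{6.3}$$

For any projector $P=P(Y,W)$ of rank at most $h$,

$$\|P\tilde D^Tz\|\le8\|P_0z\|+\|PD^Tz'\|.$$

It remains to show that $\mathbb E\|PD^Tz'\|^2\le6ch$.

For a deterministic matrix $X$ supported on the positions of $D$, define

$$Q_Y(X)=n^{-1}\,\mathbb E\big[\|PX^Tz'\|^2\mid Y\big].$$

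This is a positive semidefinite quadratic form in the entries of $X$. Its trace is at most $n^{-1}\mathbb E[\sum_{i,j}(z'_i)^2P_{jj}\mid Y]\le ch$. By (6.3), its eigenvalues $\alpha_i$ are at most $c/h$. Conditional independence gives

$$\mathbb E\|PD^Tz'\|^2=\mathbb E\,Q_{Z,\Pi}(\sqrt nD).$$

Put $\theta=h/(4c)$. Consider a fixed form $Q(X)=\|MX\|^2$ with these bounds, regarding $X$ as a vector. With $g$ a standard Gaussian vector, the usual linearization and assumption 2 give

$$\mathbb Ee^{\theta Q(\sqrt nD)}=\mathbb Ee^{\sqrt{2\theta}\langle M^Tg,\sqrt nD\rangle}\le\mathbb Ee^{\theta\|M^Tg\|^2}=\prod_i(1-2\theta\alpha_i)^{-1/2}\le e^{2\theta ch}.$$

Since $Z$ is independent of $D$, this applies to $Q_{Z,\beta}$ for each fixed value $\beta$ of $\Pi$. We take the form to be zero when $\beta$ has conditional probability zero. By Jensen's inequality,

$$\mathbb E\,Q_{Z,\Pi}(\sqrt nD)\le\frac1\theta\log\sum_\beta\mathbb Ee^{\theta Q_{Z,\beta}(\sqrt nD)}\le\frac{h^2}\theta+2ch=6ch.\qquad∎$$

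**Lemma 6.** *Let $(\tau_1,\dots,\tau_t)$ be blocked, and let $H$ be the set of paths with these traces. If $\hat u$ is a function of the final state and $\|\hat u\|\le1$, then $\mathbb E|\langle\hat u,v(H)\rangle|=o(\sqrt m)$.*

*Proof.* We first use color coding [20] to turn the sum into a product. Color the rows and columns with colors $1,\dots,t$. For a coloring $\chi$, let $H_\chi$ consist of the paths in $H$ for which $i_l$ and $j_l$ have color $l$, for every $l$. Each path in $H$ belongs to $H_\chi$ for a fraction $t^{-2t}$ of the colorings. Thus $v(H)$ is $t^{2t}$ times the average of the $v(H_\chi)$, and a bound uniform in $\chi$ is enough.

Let $D_l$ be the piece on positions with row color $l$, column color $l$ and trace $\tau_l$. Let $B_l$ be the piece with row color $l$ and column color $l-1$. These pieces have disjoint supports, and

$$v(H_\chi)=\pm D_t^TB_tD_{t-1}^T\cdots B_2D_1^Tb .$$

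Put $y_1=\tilde D_1^Tb$ and $y_l=\tilde D_l^T\tilde B_ly_{l-1}$. We have $\mathbb E\|v(H_\chi)\|^2\le m$. By (6.2) and the Cauchy–Schwarz inequality, replacing $v(H_\chi)$ by $\pm y_t$ changes the expectation by $o(1)$.

Let $\Pi_s$ list the states at the ends of the first $s$ stages. Choose $h=\lceil\sqrt{rS}\rceil+1$. Then $h=o(m)$, and $\Pi_s$ takes at most $2^{h^2}$ values.

Put $s_0=0$. Let $s_l$ be the least element of $\tau_l$ exceeding $s_{l-1}$, or $r+1$ if there is none. The traces are not ordered, so $s_t=r+1$. Let $Z_l$ be all the entries outside the support of $D_l$, and define

$$\nu_l=\nu\big(y_l\mid Z_l,\Pi_{s_l-1}\big).$$

We show by induction that $\nu_l=O(\sqrt h)$.

No stage before $s_1$ reads $D_1$. A projector $P$ admitted in the definition of $\nu_1$ is therefore independent of $D_1$, and

$$\mathbb E\|PD_1^Tb\|^2\le n^{-1}\|b\|^2\,\mathbb E\operatorname{tr}P\le h.$$

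Now let $l\ge2$. Let $Z$ be the entries outside both $D_{l-1}$ and $D_l$, and put $Y=(Z,\Pi_{s_{l-1}-1})$. We check three facts.

First, $D_{l-1}$ and $D_l$ are conditionally independent given $Y$. Indeed, fix $Z$. Prescribing the list of states imposes one condition for each stage, namely that it carries its prescribed initial state to its prescribed final state. Since $\tau_{l-1}\cap\tau_l=\emptyset$, each condition involves at most one of the two pieces. We are thus conditioning a product measure on a product set.

Second, $(Z_l,\Pi_{s_l-1})$ is a function of $(Y,D_{l-1})$. This holds because no stage $s$ with $s_{l-1}\le s<s_l$ reads $D_l$. For $s=s_{l-1}$ we use disjointness of the traces, and for the other stages we use the definition of $s_l$.

Third, $z=\tilde B_ly_{l-1}$ is a function of $(Y,D_{l-1})$, and $\|z\|^2\le8^{4t}n$. The matrix $\tilde B_l$ is a function of $Y$, and $Y$ is a function of $(Z_{l-1},\Pi_{s_{l-1}-1})$. So (6.1) gives $\nu(z\mid Y)\le8\nu_{l-1}$.

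Lemma 5, with $D=D_l$ and $W=D_{l-1}$, now yields

$$\nu_l\le64\,\nu_{l-1}+8^{2t}\sqrt{6h}.$$

This completes the induction. Since $s_t=r+1$, the projector onto $\hat u$ is admitted in the definition of $\nu_t$. Hence $\mathbb E|\langle\hat u,y_t\rangle|\le\nu_t=o(\sqrt m)$. ∎

*Proof of Theorem 2.* Fix $T$ and $L$, and let $\hat u$ be the normalized output. Let $G_t$ be the set of paths of order $t$ that are not blocked. There are at most $2^{rt}$ sequences of traces, so Lemma 6 gives

$$\langle\hat u,v_t\rangle=\langle\hat u,v(G_t)\rangle+o_P(\sqrt m).$$

By Lemma 3 and the definition of a target,

$$|\cos\angle(\hat y,y)|\le\Big\|\sum_{t\le T}\frac{c_t\,v(G_t)}{\sqrt{m\gamma^{t-1}}}\Big\|+\Big(\sum_{t>T}c_t^2\Big)^{1/2}+o_P(1).$$

By Lemma 1 and (4.1), the square of the first term is

$$\sum_{t\le T}c_t^2q_t'+o_P(1)\le\sum_tc_t^2p_t(\sigma)+\frac{T^2(k+1)}L+o_P(1).$$

Choosing $T$ large, and then $L$, proves the theorem. ∎

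## 7 Optimal Methods and PLS

We call a value *optimal* if two conditions hold. No method of Section 2 improves on it by more than $o_P(1)$. And for every $\delta>0$, some method with $O(m\log m)$ bits comes within $\delta$ of it with high probability.

**Theorem 3.** *For the data and methods of Section 2, the optimal squared cosine with a target in $k$ passes is*

$$\sum_tc_t^2F_t(k),$$

*and it is approached by reading the rows cyclically. For the loading weight $w_a$ it equals $F_a(k)$. For the PLS solution $x_a$ it equals one if and only if $k\ge a$.*

*Proof.* We have $\sin^2\angle(\hat y,y)\le\|\hat y-y/\|y\|\|^2$. The formula therefore follows from Theorems 1 and 2 and Lemma 4. By Lemmas 1 and 3, $x_a$ is a target with $c_t\ne0$ exactly when $t\le a$. Finally, $F_t(k)=1$ exactly when $k\ge t$. ∎

Thus each PLS factor costs a full pass. The least squares solution can be approached more quickly, because a method need not finish one factor before beginning the next.

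**Theorem 4.** *For the data and methods of Section 2, measure the error of an approximation $\hat x$ by $\|\hat x-x\|^2/\|x\|^2$. Let $\lambda>0$ solve $(e^\lambda-1)/\lambda=1/\gamma$.*

1. *The optimal error in $k$ passes is the function $\phi(k)$ of (1.1), and*
$$\gamma^{-1}e^{-\lambda(k+1)}\le\phi(k)\le\gamma^{-1}e^{-\lambda k}.$$
2. *The error of the Orthomin iterate $x_a$ tends in probability to a number between $\gamma^a$ and $(1+\gamma)\gamma^a$.*
3. *Among methods that read $\lfloor kn\rfloor$ independent uniform rows, the optimal error is $e^{-(1-\gamma)k}$.*

*The three rates satisfy*

$$1-\gamma<\log(1/\gamma)<\lambda<2\log(1/\gamma),$$

*and $\lambda/\log(1/\gamma)\to2$ as $K\to\infty$.*

*Proof.* The error is at least $\sin^2\angle(\hat x,x)$, and $c_t^2=(1-\gamma)\gamma^{t-1}$ by Lemma 3. Theorems 1 and 2 and Lemma 4 show that the optimum is $\phi(k)$.

Let $N$ be the largest $t\ge0$ with $U_1+\cdots+U_t\le k$. Then

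$$\phi(k)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(N<t)=\mathbb E\gamma^N .$$

The sequence $\gamma^t\exp(\lambda(U_1+\cdots+U_t))$ is a martingale of mean one. It is bounded up to the stopping time $N+1$, at which the sum lies in $(k,k+1]$. Optional stopping gives

$$\gamma e^{\lambda k}\phi(k)\le1\le\gamma e^{\lambda(k+1)}\phi(k).$$

This proves part 1. For independent rows the same formula $\mathbb E\gamma^N$ holds with $N$ a Poisson variable of mean $k$, which proves part 3.

By Lemmas 1 and 3, the error of $x_a$ tends to

$$\gamma^a+(1-\gamma)\sum_{t\le a}(1-d_t)^2\gamma^{t-1}.$$

Since $0\le1-d_t\le\gamma^{a+1-t}$, the second term is at most $\gamma^{a+1}$. This proves part 2.

The bounds on $\lambda$ follow from $e^{\lambda/2}<(e^\lambda-1)/\lambda<e^\lambda$. The limit follows from $\log((e^\lambda-1)/\lambda)\sim\lambda/2$ as $\lambda\to0$. ∎

Some values of the rate per pass are given below.

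| $\gamma$ | $K$ | Independent rows | *Orthomin* | Optimum $\lambda$ |
|---|---|---|---|---|
| 0.25 | 3.0 | 0.750 | 1.386 | 2.337 |
| 0.5 | 5.8 | 0.500 | 0.693 | 1.256 |
| 0.9 | 38.0 | 0.100 | 0.105 | 0.207 |

**Corollary 1.** *In the same setting, let $0<f<1$. The number of passes at which the optimal value of $\|\hat x-x\|/\|x\|$ equals $f$ is within one of $(2/\lambda)\log(1/f)$. As $K\to\infty$, we have $2/\lambda\sim K/4$.*

*Proof.* The function $\phi$ decreases continuously and strictly from one to zero. Put $\phi(k)=f^2$ in part 1 and use $0<\log(1/\gamma)<\lambda$. Finally, $\log(1/\gamma)=2\log\frac{K+1}{K-1}\sim4/K$. ∎

The error in [1] is measured through the residual. For fixed $K$, this changes $f$ by a bounded factor and does not affect the coefficient of $\log(1/f)$.

## 8 Summary

For the random data considered here, a small-memory method with a data-independent row schedule can recover just the part of a PLS vector whose paths it reads in order. Cyclic reading of rows is best among all data-independent schedules, including those that read single entries. It saves no passes if a given PLS solution must be reproduced. It saves up to half of them if the goal is the least squares solution.

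The results have three limitations. The lower bounds carry over to worst-case data, but the gain of *Sweep* is proved only for our random model. The parameters $K$ and $k$ are fixed before the dimensions grow. Finally, we have not determined whether a schedule that depends on the data can do better.

## Appendix A - Implementation

For cyclic reading, split the rows into $L$ nearly equal consecutive blocks and use them as the stages. There are at most $L+1$ classes, since only the last stage can be incomplete. *Sweep* then stores $L+O(1)$ vectors of length $m$ and one of length $n$.

Each row needs one inner product and one vector update. If $\hat x$ is updated by the change in the $g_I$, a pass costs $4nm+O(n+Lm)$ operations. To leading order this is one iteration of *Orthomin*, so the saving in passes is also a saving in arithmetic. Our comparison charges *Orthomin* only one pass per iteration, which it achieves by accumulating $A^TAp$ row by row.

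For any row schedule and fixed $k$ and $L$, the numbers of stages and of stored vectors are bounded. On the event $\|A\|\le8$, all computed numbers and the amplification of rounding errors are bounded by a fixed power of $m$. Rounding the entries and all results to $O(\log m)$ bits therefore changes the output by $o(1)$. This gives the $O(m\log m)$ bits of Theorem 1.

The memory hypothesis in Theorem 2 is sharp up to a logarithm. With $O(m^2\log m)$ bits, one pass suffices to store $C$ and $A^Tb$ accurately.

## Appendix B - The Fisher direction for two equal classes

Suppose $\sum b_i=0$, and regard $b$ as a vector of class labels. The difference of the class means is $2A^Tb/n$. With $g=A^T\mathbf 1/\sqrt n$, the total and within-class scatter matrices are

$$S_T=C-gg^T,\qquad S_W=S_T-n^{-1}A^Tbb^TA.$$

**Corollary 2.** *For the data and methods of Section 2 with two equal classes, the optimal squared sine of the angle to the sample Fisher direction $S_W^{-1}A^Tb$ in $k$ passes is $\phi(k)$.*

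*Proof.* Lemma 3, applied to the response $\mathbf 1$, gives $g^TC^{-1}g\to\gamma<1$. Hence $\|S_T^{-1}\|=O_P(1)$.

Let $M$ be the orthogonal projector onto the range of $A$, so that $\sqrt n\,\langle g,x\rangle=\mathbf 1^TMb$. The law of $A$ is invariant under sign changes of rows. The off-diagonal part of $\mathbf 1^TMb$ therefore has mean square at most $2\,\mathbb E\|M\|_F^2\le2m$. The rows are exchangeable and $\sum b_i=0$, so the diagonal part has mean square $n\,\mathbb E(M_{11}^2-M_{11}M_{22})\le n$. Thus $\langle g,x\rangle=O_P(1)$, and

$$S_T^{-1}A^Tb-x=\langle g,x\rangle\,S_T^{-1}g\simeq0.$$

It follows that $n^{-1}b^TAS_T^{-1}A^Tb\to\gamma<1$. So $S_W$ is invertible with high probability, and the Sherman–Morrison formula shows that $S_W^{-1}A^Tb$ is a positive multiple of $S_T^{-1}A^Tb$. The Fisher direction is therefore a target with the same coefficients as $x$, and Theorem 3 applies. ∎
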